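\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\wl}{\underline{w}}
\newcommand{\nb}{\bar{n}}
\newcommand{\At}{\widetilde{A}}

\title{Randomized Optimal Transport on a Disordered Lattice:\\
condensation of the traffic at every fixed temperature\\
in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
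The margin-constrained bag-of-paths model routes a supply to a demand on a graph by minimizing a free energy. One purpose of its temperature is to spread the traffic over the network. This work shows that the spreading fails on large disordered lattices. Take the box of side $N$ in dimension two or three, with independent, identically distributed, non-constant edge costs, bounded away from zero and infinity, and fix any temperature. With high probability, for all margins at once whose mean path length is at least a fixed power of $N$, a fraction $O((\log N)^{-\kappa})$ of the nodes carries all but a fraction $O((\log N)^{-\kappa})$ of the traffic, where $\kappa>0$. Nearly optimal routings condense as well, so that keeping every load within a constant multiple of the average costs a free energy proportional to the path length. The same holds in every dimension $d\geq2$ at low temperature, if the cost law has no atom at its minimum. The dimension threshold is exact: for $d\geq4$ and weak disorder there are, with probability bounded away from zero, margins whose traffic does not condense. \\

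\noindent{\bf Keywords}: Optimal Transportation, Bag of Paths, Congestion, Random Environment, Strong Disorder.
\end{abstract}

\section{Introduction}

\subsection{General introduction and motivation}

Guex, Kivim\"aki and Saerens (2019) randomize optimal transport on a graph by choosing a probability distribution on paths. Its starting and ending distributions, the \emph{margins}, are prescribed, and it minimizes the expected cost plus $T$ times a relative entropy. The solution provides a coupling and also the \emph{traffic} on every node. Among the reasons given for taking $T>0$ is that the traffic is then shared between many routes, which should reduce congestion.

Whether this benefit survives on a large network is not obvious. Every node receives some traffic, entropy rewards spreading, and the margins may force the paths to start and end all over the network. On the other hand, irregular costs make some corridors cheaper than others, and their advantage accumulates with distance.

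This paper settles the competition on lattices with independent bounded costs. In dimensions two and three the corridors win, however weak the disorder and however high the fixed temperature. Almost all long-range traffic uses a vanishing fraction of the nodes, and no choice of margins prevents it, even a choice made after seeing the costs. We call this \emph{condensation}.

\subsection{Related work}

The model extends randomized shortest paths (Saerens, Achbany, Fouss \& Yen, 2009). Further algorithms for it were given by Courtain, Guex, Kivim\"aki and Saerens (2023). We know of no earlier result on its traffic in a large random network.

At zero temperature and with one source, the question resembles the ``highways and byways'' problem of Hammersley and Welsh (1965). Ahlberg, Hanson and Hoffman (2022) proved that the infinite geodesics from the origin have density zero in the plane, and a recent preprint rules out planar doubly infinite geodesics (OpenAI, 2026). In general dimension, Brito, Damron and Hanson (2020) excluded doubly infinite paths from limits of point-to-hyperplane geodesics. Dembin, Elboim and Peled (2023) bounded the number of edges that a given geodesic is likely to use. Like them, we compare the time $O(r)$ that a path spends in a cube of radius $r$ with the volume of that cube.

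At positive temperature, a path with given endpoints is a polymer in a random potential. A single directed polymer localizes when its typical weight is exponentially smaller than its mean weight (Carmona \& Hu, 2002; Comets, Shiga \& Yoshida, 2003). Bates and Chatterjee (2020) proved path localization for Gaussian disorder through a dynamics that preserves the law of the environment, and our resampling step is in that spirit. The exponential gap was proved for directed polymers in dimension $1+2$ by Lacoin (2010). Zygouras (2013) proved it for undirected walks with node costs in dimensions two and three, along a coordinate axis. We need it for edge costs and uniformly in the direction, and prove this version with Lacoin's quadratic statistic. The renewal structure that we use goes back to Chayes and Chayes (1986); see also Ioffe and Velenik (2008). For $d\geq4$ we use the second moment method of Bolthausen (1989), as developed for undirected walks by Flury (2008) and Ioffe and Velenik (2012).

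Localization of each polymer does not by itself give condensation. A transport plan superposes a growing number of polymers, whose endpoints depend on the costs, and their corridors could together fill the lattice.

\subsection{Main contributions}

The proof confronts two facts. First, the optimal routing is memoryless, so neighboring nodes carry almost the same mixture of origins and destinations. Where the total traffic is spread out, the traffic of each origin--destination pair is therefore spread out too. Second, spread-out traffic gains, on average, when the costs in a cube are drawn afresh: it can exploit a good draw and avoid a bad one. But resampling leaves the law of the costs unchanged, so it cannot produce a systematic gain.

For lattices with i.i.d.\ costs bounded away from zero and infinity, and for polynomially long paths, the contributions are
\begin{itemize}
\item a condensation theorem with a logarithmic rate, uniform over the margins, at every fixed temperature for $d=2,3$ and non-constant costs;
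\item the same theorem at low temperature for all $d\geq2$, when the cost law has no atom at its minimum;
\item its extension to nearly optimal routings, which gives a lower bound on the price of avoiding congestion; and
\item a proof that the theorem fails for constant costs, and for weak disorder when $d\geq4$.
\end{itemize}

Section \ref{sec:model} states the results. Section \ref{sec:cond} derives condensation from a strong disorder condition, which Section \ref{sec:sd} verifies. Section \ref{sec:spread} treats the lattices on which the traffic can spread, and Section \ref{sec:concl} concludes.

\section{The margin-constrained bag-of-paths on a disordered lattice}
\label{sec:model}

\subsection{Background and notation}

\paragraph{Notation.}
Let $d\geq2$. The graph has nodes $\V=\{1,\dots,N\}^d$, nearest-neighbor edges and unit affinities, and $|x|$ is the $\ell^1$ norm. The costs $c_{xy}=c_{yx}$ are i.i.d.\ over the edges. The support of their law has minimum $c_->0$ and maximum $c_+<\infty$. The symbols $\mathbb{P}$ and $\mathbb{E}$ refer to the costs. Fix $T=1/\beta>0$ and put, for neighbors $x\sim y$,
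\[
w_{xy}=\frac{e^{-\beta c_{xy}}}{\deg x},\qquad q=e^{-\beta c_-}<1,\qquad \wl=\frac{e^{-\beta c_+}}{4d}.
\]
Thus $w_{xy}\geq2\wl$ and $\sum_yw_{xy}\leq q$. A path $\wp=(\wp_0,\dots,\wp_k)$ has length $|\wp|=k\geq0$ and may repeat nodes. Its weight $w(\wp)$ is the product of the weights of its steps. With $W=(w_{xy})$, the \emph{fundamental matrix} is $Z=(I-W)^{-1}$, and $Z(x,y)$ is the total weight of the paths from $x$ to $y$.

We write $\KL$ for relative entropy and $\Ent$ for Shannon entropy. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on $d$, $T$, the cost law and the exponent $\tau$ introduced below. Numbered constants are fixed.

\paragraph{Routings.}
A \emph{routing} is a probability distribution $\PP$ on paths with finite mean length. Its margins are the laws of its first and last nodes. Its \emph{traffic} $\nb(x)$ is the expected number of visits to $x$, and its total traffic is $L=\sum_x\nb(x)=1+\EE|\wp|$. Its free energy is
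\[
\FE(\PP)=T\sum_\wp\PP(\wp)\log\frac{\PP(\wp)}{w(\wp)} .
\]
This is the expected cost plus $T$ times the entropy relative to the random walk likelihood.

\begin{definition}
A \textbf{Gibbs routing} is a routing of the form $\PP^\star(\wp)=a(\wp_0)\,w(\wp)\,b(\wp_{|\wp|})$ with $a,b\geq0$. The \textbf{excess} of a routing $\PP$ is $\KL(\PP\|\PP^\star)$, where $\PP^\star$ is the Gibbs routing with the same margins.
\end{definition}

Since $Z$ is positive, matrix scaling provides a Gibbs routing for any margins (Sinkhorn, 1967). Expanding the logarithm shows that
\begin{equation}
\FE(\PP)-\FE(\PP^\star)=T\,\KL(\PP\|\PP^\star).
\label{eq:excess}
\end{equation}
Hence $\PP^\star$ is the unique optimal routing for its margins.

\subsection{Problem definition and results}

We ask how many nodes are needed to carry most of the traffic when the paths are long. Note that $L$ is at least the transport distance between the margins for the lattice metric. It is therefore at least of order $N$ when the margins discretize two different measures on the unit cube.

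\begin{theorem}[Condensation]
\label{thm:main}
Fix $\tau\in(0,1]$ and assume one of the following:
\begin{itemize}
\item[(i)] $d\in\{2,3\}$, the cost law is not a point mass, and $T>0$ is arbitrary;
\item[(ii)] $d\geq2$, the cost law has no atom at $c_-$, and $T\leq T_0$, where $T_0>0$ depends on $d$ and the law.
\end{itemize}
Then the following holds with probability at least $1-C/N$. For every $\varepsilon\in[N^{-\tau},1/2]$ and every routing with $L\geq N^\tau$ and excess at most $\varepsilon L$, there is a set $\HH\subset\V$ such that
\begin{equation}
\frac{|\HH|}{N^d}\leq\frac{C}{(\log(1/\varepsilon))^{\kappa}}
\qquad\text{and}\qquad
\frac1L\sum_{x\notin\HH}\nb(x)\leq\frac{C}{(\log(1/\varepsilon))^{\kappa}} .
\label{eq:main}
\end{equation}
\end{theorem}

The margins are arbitrary and may depend on the costs. Neither the disorder nor the restriction on the dimension can be removed from (i).

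\begin{theorem}[Spreading]
\label{thm:spread}
Fix $d\geq2$, $T>0$ and $c_->0$. Suppose that $c_+=c_-$, or that $d\geq4$ and $c_+-c_-\leq\zeta_0$, where $\zeta_0>0$ depends on $d,T,c_-$. For all large $N$, with probability at least $\kappa$, there are margins, depending on the costs, whose Gibbs routing satisfies $L\geq\kappa N$ and
\[
\sum_{x\notin\HH}\nb(x)\geq\kappa L\qquad\text{whenever }|\HH|\leq\kappa N^d .
\]
\end{theorem}

\subsection{Consequences for hitting and regular paths}

Guex et al.\ (2019) define two models. In the \emph{hitting} model a path meets its last node only once, and the optimum is $a(i)w(\wp)b^{\mathrm h}(j)$ on such paths from $i$ to $j$. The \emph{regular} model allows all paths, and its reference walk is killed at rates $\alpha_x$ computed from the margins. Up to a term fixed by the margins, it minimizes $\FE(\PP)-T\,\EE\sum_{t<|\wp|}\log(1-\alpha_{\wp_t})$.

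\begin{corollary}
On the event of Theorem \ref{thm:main}, the following holds for routings with $L\geq N^\tau$.
\begin{itemize}
\item[(a)] Both bounds in \eqref{eq:main} hold with right-hand side $C(\log N)^{-\kappa}$ for every Gibbs routing and every optimum of the hitting model. They also hold for every optimum of the regular model whose killing rates are at most $N^{-\tau}$.
\item[(b)] Fix $K\geq1$. For large $N$, every routing with $\max_x\nb(x)\leq KL/N^d$ has a free energy exceeding the optimum for its margins by at least $TL\exp(-(CK)^{1/\kappa})$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) It suffices to bound the excess by $CN^{-\tau}L$. In the hitting model, append to each path a loop at its end $j$, drawn with probability $w(\cdot)/Z(j,j)$. The result is the Gibbs routing with $b(j)=b^{\mathrm h}(j)/Z(j,j)$. The excess is therefore an average of $\log Z(j,j)\leq-\log(1-q)$.

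In the regular model, comparison with $\PP^\star$ bounds the excess by $CN^{-\tau}L^\star$, where $L^\star$ is the total traffic of $\PP^\star$. Since $\sum_\wp w(\wp)q^{-|\wp|/2}\leq CN^d$, Jensen's inequality gives $\FE(\PP^\star)\geq\kappa L^\star-C\log N$. Also $\FE(\PP^\star)\leq\FE(\PP)\leq-T\,\EE\log w(\wp)\leq CL$. Hence $L^\star\leq CL$.

(b) If the excess is at most $\varepsilon L$, then \eqref{eq:main} gives $1\leq2CK(\log(1/\varepsilon))^{-\kappa}$. This fails for $\varepsilon=\exp(-(3CK)^{1/\kappa})$, and \eqref{eq:excess} concludes.
\end{proof}

The appended loops have bounded mean length, so Theorem \ref{thm:spread} also applies to the hitting model.

\subsection{Elementary properties of bridges}

For $s\in[1/2,1]$, let $Z_s=(I-sW)^{-1}$. The \emph{bridge} from $x$ to $y$ gives probability $s^{|\wp|}w(\wp)/Z_s(x,y)$ to each path from $x$ to $y$. Let $\nb^{xy}$ denote its traffic.

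\begin{lemma}
\label{lem:bridge}
\begin{itemize}
\item[(a)] We have $\wl^{|x-y|}\leq Z_s(x,y)\leq1/(1-q)$. The bridge has length $k$ with probability at most $q^k\wl^{-|x-y|}$, and so its mean length is at most $C(1+|x-y|)$.
\item[(b)] We have $\nb^{xy}(z)=Z_s(x,z)Z_s(z,y)/Z_s(x,y)\leq1/(1-q)$. The sum of $\nb^{xy}$ over a cube of radius $r\geq1$ is at most $Cr$.
\item[(c)] The variable $F=\log Z(x,y)$ satisfies $\mathbb{E}\exp\big(\kappa(F-\mathbb{E}F)^2/(1+|x-y|)\big)\leq C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use one shortest lattice path for the lower bound. The paths of length $k$ from $x$ have total weight at most $q^k$.

(b) The formula follows by cutting a path at a marked visit to $z$. Cutting at the first visit instead shows that the paths through $z$ weigh $Z_s(x,z)Z_s(z,y)/Z_s(z,z)$. This is at most $Z_s(x,y)$, which gives the bound. Between its first and last visits to a cube, a bridge is again a bridge, with endpoints at distance at most $2dr$. Now apply (a).

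(c) The function $F$ is convex in the costs. Its derivative in one cost is $-\beta$ times the mean number of traversals of that edge. By (a) and (b), its squared gradient is at most $C(1+|x-y|)$. Talagrand's inequality states that a convex $M$-Lipschitz function of independent variables in $[c_-,c_+]$ deviates from its mean by $t$ with probability at most $Ce^{-\kappa t^2/M^2}$ (Ledoux, 2001, Chapter 4). This gives (c).
\end{proof}

\section{Condensation under strong disorder}
\label{sec:cond}

\subsection{The strong disorder condition}

Let $w^\infty$ and $Z^\infty$ be the weights and the fundamental matrix on the whole of $\mathbb{Z}^d$. The \emph{annealed weight} of a path is $A(\wp)=\mathbb{E}w^\infty(\wp)$, and we put $G(x)=\mathbb{E}Z^\infty(0,x)$. Decreasing functions of independent variables are positively correlated (Harris' inequality). Hence $A$ is supermultiplicative under concatenation. By the bound in Lemma \ref{lem:bridge}(b), we also have $G(x+y)\geq(1-q)G(x)G(y)$. Subadditivity then provides a norm $\lambda$ on $\mathbb{R}^d$ such that
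\begin{equation}
G(x)=e^{-\lambda(x)+o(|x|)},\qquad G(x)\leq\frac{e^{-\lambda(x)}}{1-q},\qquad \wl^{|x|}\leq e^{-\lambda(x)}\leq q^{|x|}.
\label{eq:norm}
\end{equation}

\begin{definition}
\textbf{Strong disorder} holds if there is $\kappa_0>0$ such that, for all $x\in\mathbb{Z}^d$,
\[
\mathbb{P}\big(Z^\infty(0,x)>e^{-\lambda(x)-\kappa_0|x|}\big)\leq Ce^{-\kappa_0|x|}.
\]
\end{definition}

\begin{proposition}
\label{prop:cond}
In any dimension $d\geq2$, strong disorder implies the conclusion of Theorem \ref{thm:main}.
\end{proposition}

The rest of this section proves the proposition. For an integer $R$, let $B_z=\V\cap(z+[-R,R]^d)$. Let $c^*$ be an independent copy of the costs. Define $Z^z_s$ by using $c^*$ on the edges with both ends in $B_z$, and $c$ elsewhere. The symbol $\mathbb{E}_*$ denotes expectation over the resampling, with $c$ fixed.

Define $\kappa_1$ by $\wl^{\kappa_1}=q^{1/2}$, and call $x,y\in B_z$ a \emph{far pair} if $|x-y|\geq\kappa_1R$. Strong disorder is used only in the next lemma.

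\begin{lemma}
\label{lem:ordinary}
With probability at least $1-C/N$, for every $R$ with $C\leq R\leq\log\log N$, all but $Ce^{-\kappa R}N^d$ nodes $z$ are \textbf{ordinary}, in the sense that
\[
\mathbb{E}_*Z^z_s(x,y)\geq e^{\kappa R}Z_s(x,y)\qquad\text{for all far pairs in $B_z$ and all }s\in[1-1/R,1].
\]
\end{lemma}

\begin{proof}
We may discard the nodes within distance $CR$ of the boundary. We first show that, uniformly in $x,y\in B_z$,
\begin{equation}
\mathbb{E}_*Z^z_s(x,y)\geq e^{-\lambda(y-x)-o(R)}.
\label{eq:confined}
\end{equation}
Move $x$ and $y$ to depth $C\sqrt R$ inside $B_z$ along shortest paths. Join the two new points by $O(\sqrt R)$ legs of size at most $\sqrt R$, obtained by rounding equally spaced points of a segment. The $\lambda$-lengths of the legs sum to at most $\lambda(y-x)+O(\sqrt R)$.

For each leg, at least half of the annealed weight comes from paths of length $O(\sqrt R)$, and these stay in $B_z$. Keep only the length of largest total weight, which loses a factor $O(\sqrt R)$. The resulting concatenations are distinct and have length $O(R)$, so the factor $s^{|\wp|}$ is bounded below. Supermultiplicativity and \eqref{eq:norm} give \eqref{eq:confined}.

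By Lemma \ref{lem:bridge}(a), $Z_s(x,y)$ is at most twice the $w$-weight of the paths from $x$ to $y$ of length at most $CR$. This truncated sum is at most $Z^\infty(x,y)$. By strong disorder, it is at most $e^{-\lambda(y-x)-\kappa_0\kappa_1R}$ for all far pairs, except with probability $Ce^{-\kappa R}$. In that case $z$ is ordinary.

These exceptional events have range of dependence $O(R)$, so their number has variance at most $CR^dN^d$. By Chebyshev's inequality it exceeds $Ce^{-\kappa R}N^d$ with probability at most $CN^{-3/2}$. Finally, sum over $R$.
\end{proof}

\subsection{Cutting the paths into pieces}

Choose $C_1\geq1$ such that $\wl^{-2dR}/(1-q)\leq e^{C_1R}$ for all $R\geq1$. Choose $\kappa_2\in(0,1]$ such that $\wl^{-2d\kappa_2}\leq e^{1/8}$. Given $\varepsilon$, set
\begin{equation}
\begin{gathered}
m=\lfloor\varepsilon^{-1/(8d+5)}\rfloor,\qquad s=1-1/m,\qquad\eta=m^{-2d-1},\\
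r=\lfloor\kappa_2\log m\rfloor,\qquad R=\Big\lfloor\frac{\log r}{2C_1}\Big\rfloor,\qquad\delta=\tfrac14e^{-C_1R}.
\end{gathered}
\label{eq:param}
\end{equation}
We may assume that $\varepsilon$ is small, since otherwise $\HH=\V$ satisfies \eqref{eq:main}. Note that $\varepsilon m\leq\eta^4$, $R\leq\log\log N$ and $1/\delta\leq4\sqrt r$.

Fix a routing $\PP$ as in Theorem \ref{thm:main}, so that $L\geq1/\varepsilon\geq m$. Draw a path from $\PP$ and delete each step independently with probability $1/m$. The path falls into \emph{pieces}, possibly of length zero. Their mean number is $\nu=1+(L-1)/m\in[L/m,2L/m]$. Let $\widetilde\PP(\wp)$ be the mean number of pieces equal to $\wp$, divided by $\nu$. Each visit belongs to exactly one piece, so $\widetilde\PP$ is a routing with traffic $\nb/\nu$.

\begin{lemma}
\label{lem:cut}
There is a Gibbs routing $\PP^\sharp$ for the weights $sW$ such that $\PP^\sharp(|\wp|\geq k)\leq s^k$ for all $k$, and
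\[
|\widetilde\EE f-\EE^\sharp f|\leq Cm\eta\qquad\text{whenever }|f(\wp)|\leq1+|\wp|.
\]
\end{lemma}

\begin{proof}
Let $\PP^\star$ have the margins of $\PP$ and the scaling vectors $a,b$, and put $u=Zb>0$. Under $\PP^\star$ the path is a Markov chain. It steps from $x$ to $y$ with probability $w_{xy}u(y)/u(x)$, and otherwise stops. Let $\PP^\sharp$ have the starting law $\mu$ of $\widetilde\PP$ and the step probabilities
\[
Q(x,y)=s\,w_{xy}\,u(y)/u(x).
\]
This is the Gibbs routing for $sW$ with $a^\sharp=\mu/u$ and $b^\sharp=u-sWu$. Under both $\PP^\sharp$ and $\widetilde\PP$, a path continues with conditional probability at most $s$. This gives the tail bound for both laws.

Given the past of a piece, its next move under $\widetilde\PP$ is a mixture of conditional moves of $\PP$, each followed by the random deletion. The move of $\PP^\sharp$ is that of $\PP^\star$, followed by the same deletion. The chain rule, convexity and data processing for relative entropy therefore give
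\[
\KL(\widetilde\PP\|\PP^\sharp)\leq\KL(\PP\|\PP^\star)/\nu\leq\varepsilon m\leq\eta^4 .
\]
By Pinsker's inequality, $\|\widetilde\PP-\PP^\sharp\|_1\leq\sqrt2\,\eta^2$. The mean of $f^2$ is at most $Cm^2$ under both laws, so the Cauchy--Schwarz inequality concludes.
\end{proof}

Write $\gamma_{ij}=a^\sharp(i)Z_s(i,j)b^\sharp(j)$ for the coupling of $\PP^\sharp$. Given its endpoints, a path drawn from $\PP^\sharp$ is a bridge. The traffic of $\PP^\sharp$ is thus $\rho=\sum_{i,j}\gamma_{ij}\nb^{ij}$, and its total is at most $m$. Define
\[
\varphi^{ij}_z=\mathbb{E}_*\log\frac{Z^z_s(i,j)}{Z_s(i,j)},\qquad t^{ij}_z=\sum_{y\in B_z}\nb^{ij}(y).
\]
These are the mean gain from resampling $B_z$ and the mean time that the bridge spends there.

\subsection{Resampling produces no systematic gain}

\begin{lemma}
\label{lem:resample}
On an event of probability at least $1-C/N$, which depends neither on $\varepsilon$ nor on $\PP$,
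\[
\sum_{i,j}\gamma_{ij}\sum_z\varphi^{ij}_z\leq Cm .
\]
\end{lemma}

\begin{proof}
Mark each node independently with probability $\eta$. Let $c'$ equal $c^*$ on the edges of the cubes $B_z$ with marked center, and $c$ elsewhere. Then $c'$ has the same law as $c$. Primes will denote quantities computed from $c'$.

By Jensen's inequality, the bound of Lemma \ref{lem:bridge}(c) also holds for $\mathbb{E}_*\log Z'(x,y)$, which has the same mean as $\log Z(x,y)$. A union bound over $x$, $y$ and $m\leq N$ shows that, with probability at least $1-C/N$,
\begin{equation}
\mathbb{E}_*\log\frac{Z'(x,y)}{Z(x,y)}\leq C\sqrt{(1+|x-y|)\log N}\qquad\text{for all }x,y,m.
\label{eq:conc}
\end{equation}
We work on this event.

\emph{From paths to pieces.} The \emph{skeleton} $S$ of a cut path is the list of the endpoints of its pieces. Give it the weight
\[
\Omega(S)=\prod_{\text{pieces }(i,j)}Z_s(i,j)\prod_{\text{deleted steps }(x,y)}\frac{w_{xy}}m .
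\]
The skeletons from $x$ to $y$ have total weight $Z(x,y)$, and $\Omega/Z(x,y)$ is their conditional law under $\PP^\star$. For any law $\Lambda$ on these skeletons, Jensen's inequality gives
\[
\log\frac{Z'(x,y)}{Z(x,y)}\geq\sum_S\Lambda(S)\log\frac{\Omega'(S)}{\Omega(S)}-\KL\Big(\Lambda\,\Big\|\,\frac{\Omega}{Z(x,y)}\Big).
\]
Take for $\Lambda$ the conditional law under $\PP$, average over the endpoints, and apply $\mathbb{E}_*$. By \eqref{eq:conc}, the left side is at most $C\sqrt{L\log N}$. The entropy term is at most $\varepsilon L$ by data processing. There are fewer than $\nu$ deleted steps on average, and each is resampled with probability at most $CR^d\eta$. Writing $\Phi(i,j)=\mathbb{E}_*\log(Z'_s(i,j)/Z_s(i,j))$ and dividing by $\nu$, we obtain
\[
\widetilde\EE\,\Phi(\wp_0,\wp_{|\wp|})\leq Cm\sqrt{(\log N)/L}+\varepsilon m+CR^d\eta\leq Cm\eta .
\]
The last step uses $\log N\leq C\sqrt L$ and $L^{-1/4}\leq\varepsilon^{1/4}\leq\eta$. Since $|\Phi(i,j)|\leq C(1+|i-j|)$, Lemma \ref{lem:cut} gives
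\begin{equation}
\sum_{i,j}\gamma_{ij}\Phi(i,j)\leq Cm\eta .
\label{eq:Phi}
\end{equation}

\emph{From many cubes to one.} Fix $i,j$ and let $\ell=m+|i-j|$. By Lemma \ref{lem:bridge}(a), there is an integer $k_0\leq C\ell$ with the following property. For $k\geq k_0$ and for any costs, discarding the paths longer than $k$ lowers $\log Z_s(i,j)$ by at most $q^{k/2}\leq e^{-\ell}$.

Let $J=\{z:|z-i|\leq k_0+dR\}$, so that $|J|\leq C\ell^d$. All the marks outside $J$ together change $\log Z_s(i,j)$ by at most $e^{-\ell}$. Taking $k=|z-i|-dR-1$ also shows that $\sum_{z\notin J}|\varphi^{ij}_z|\leq C$. A given $z\in J$ is the only mark in $J$ with probability $\eta(1-\eta)^{|J|-1}$, and $J$ contains two or more marks with probability at most $|J|^2\eta^2$. All the logarithms involved are bounded by $C\ell$. Hence
\[
\Phi(i,j)\geq\eta\sum_z\varphi^{ij}_z-C\eta-C\eta^2\ell^{2d+1}.
\]
Under $\gamma$, the mean of $\ell^{2d+1}$ is at most $Cm^{2d+1}=C/\eta$. Together with \eqref{eq:Phi}, this proves the lemma.
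\end{proof}

\subsection{The gain from a rarely visited cube}

\begin{lemma}
\label{lem:gain}
For all $i,j,z$,
\[
\varphi^{ij}_z\geq-Ct^{ij}_z+\kappa e^{\kappa R}\,\nb^{ij}(z)\,\mathbf{1}\{z\text{ is ordinary},\ i\notin B_z,\ t^{ij}_z\leq\delta\}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality under the bridge gives $\varphi^{ij}_z\geq-\beta(c_+-c_-)t^{ij}_z$. It remains to treat the case where the indicator equals one.

Let $\pi(x,y)$ be the probability that the bridge first visits $B_z$ at $x$ and last visits it at $y$. Let $\theta=\sum_{x,y}\pi(x,y)\leq t^{ij}_z$. No resampled edge is used before the first visit or after the last. Therefore
\[
\frac{Z^z_s(i,j)}{Z_s(i,j)}=1-\theta+Y,\qquad Y=\sum_{x,y}\pi(x,y)\frac{Z^z_s(x,y)}{Z_s(x,y)}\leq e^{C_1R}\theta\leq\tfrac14 .
\]
It follows that $\varphi^{ij}_z\geq-2\theta+\frac12\mathbb{E}_*Y$. As $z$ is ordinary, $\mathbb{E}_*Y\geq e^{\kappa R}\pi_{\mathrm{far}}$, where $\pi_{\mathrm{far}}$ is the mass of the far pairs.

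We also have $\nb^{ij}(z)=\sum_{x,y}\pi(x,y)\nb^{xy}(z)$. Since $i\notin B_z$, the first node $x$ satisfies $|x-z|\geq R$. For a pair that is not far, Lemma \ref{lem:bridge}(a) then gives
\[
\nb^{xy}(z)\leq q^{-R/2}\sum_{k\geq R}(k+1)q^k\leq Ce^{-\kappa R}.
\]
For a far pair we use $\nb^{xy}(z)\leq C$. Thus $\nb^{ij}(z)\leq C\pi_{\mathrm{far}}+Ce^{-\kappa R}\theta$. Taking the smaller of the two exponents $\kappa$, we get $\mathbb{E}_*Y\geq e^{\kappa R}\nb^{ij}(z)/C-\theta$, as required.
\end{proof}

\subsection{Mixing of origins and destinations}

We now show that the condition $t^{ij}_z\leq\delta$ usually holds outside a small set of nodes, which is the same for all pairs $(i,j)$. This step is deterministic. It is where the product form of the optimal coupling is used. The entropy argument is adapted from Benjamini, Duminil-Copin, Kozma and Yadin (2015).

\begin{lemma}
\label{lem:mix}
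There is a set $\HH_0$ of at most $CR^dr^{1-d}\delta^{-1}N^d$ nodes such that
\[
\sum_{i,j}\gamma_{ij}\sum_{z\notin\HH_0}\nb^{ij}(z)\,\mathbf{1}\{t^{ij}_z>\delta\}\leq CR^dm^{3/4}.
\]
\end{lemma}

\begin{proof}
We have $u=Z_sb^\sharp$. Put $v=Z_s^\top a^\sharp>0$, so that $\rho=uv$. For neighbors $z\sim z'$ we have $u(z')\geq\wl u(z)$ and $v(z')\geq\wl v(z)$. Hence
\begin{equation}
Q(z,z')\geq\wl^2,\qquad\rho(z')\geq\wl^2\rho(z).
\label{eq:harnack}
\end{equation}
The origin and the destination of the traffic at $z$ have the laws
\[
O_z(i)=a^\sharp(i)Z_s(i,z)/v(z),\qquad D_z(j)=Z_s(z,j)b^\sharp(j)/u(z).
\]
With $g^{ij}=\nb^{ij}/\rho$, Lemma \ref{lem:bridge}(b) gives $\gamma_{ij}g^{ij}(z)=O_z(i)D_z(j)$.

The law $D_z$ is a mixture of the laws $D_{z'}$, with weights $Q(z,z')$, and of the point mass at $z$. By the entropy formula for mixtures, Pinsker's inequality and \eqref{eq:harnack},
\[
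\Ent(D_z)-\sum_{z'}Q(z,z')\Ent(D_{z'})\geq\sum_{z'}Q(z,z')\KL(D_{z'}\|D_z)\geq\kappa\sum_{z'\sim z}\|D_{z'}-D_z\|_1^2 .
\]
Multiply by $\rho(z)$ and sum over $z$. Since $\rho Q=\rho-\mu$, the left side becomes $\sum_z\mu(z)\Ent(D_z)$. This is at most the entropy of the displacement of a path under $\PP^\sharp$. That displacement has mean norm at most $m$, so its entropy is at most $C\log m$.

Reversing the paths gives the same estimate for $O_z$. The Cauchy--Schwarz inequality now yields
\begin{equation}
\sum_{i,j}\gamma_{ij}\sum_z\rho(z)\sum_{z'\sim z}|g^{ij}(z')-g^{ij}(z)|\leq C\sqrt{m\log m}.
\label{eq:mix}
\end{equation}

Let $U_y=\V\cap(y+[-r,r]^d)$, and define
\[
\chi(y)=\frac{\rho(y)}{\sum_{y'\in U_y}\rho(y')},\qquad\psi^{ij}(y)=\rho(y)\max_{y'\in U_y}|g^{ij}(y')-g^{ij}(y)| .
\]
Bound the maximum by the sum of the increments of $g^{ij}$ over the edges of $U_y$. Then \eqref{eq:harnack}, \eqref{eq:mix} and the choice of $r$ give
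\begin{equation}
\sum_{i,j}\gamma_{ij}\sum_y\psi^{ij}(y)\leq Cr^d\wl^{-2dr}\sqrt{m\log m}\leq Cm^{3/4}.
\label{eq:psi}
\end{equation}
By Lemma \ref{lem:bridge}(b), $\sum_{y'\in U_y}\rho(y')g^{ij}(y')\leq C_2r$ for a constant $C_2$. Comparing $g^{ij}(y)$ with its $\rho$-weighted average over $U_y$, we find
\begin{equation}
\nb^{ij}(y)\leq C_2r\chi(y)+\psi^{ij}(y).
\label{eq:point}
\end{equation}

Partition $\V$ into at most $C(N/r)^d$ boxes of side at most $r$. The sum of $\chi$ over each box is at most one. Hence the set
\[
\HH_0=\Big\{z:\ C_2r\sum_{y\in B_z}\chi(y)>\delta/2\Big\}
\]
has the stated size. If $z\notin\HH_0$ and $t^{ij}_z>\delta$, then \eqref{eq:point} gives $\nb^{ij}(z)\leq t^{ij}_z\leq2\sum_{y\in B_z}\psi^{ij}(y)$. Summing and using \eqref{eq:psi} concludes.
\end{proof}

\subsection{The set of highways}

\begin{proof}[Proof of Proposition \ref{prop:cond}]
Work on the events of Lemmas \ref{lem:ordinary} and \ref{lem:resample}. Let $\HH$ consist of $\HH_0$ and of the nodes that are not ordinary. Since $d\geq2$ and $1/\delta\leq4\sqrt r$,
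\[
|\HH|/N^d\leq CR^dr^{-1/2}+Ce^{-\kappa R}\leq Cr^{-\kappa}.
\]
We have $\sum_{i,j}\gamma_{ij}\sum_zt^{ij}_z\leq CR^dm$. Lemmas \ref{lem:resample} and \ref{lem:gain} therefore give
\[
\sum_{i,j}\gamma_{ij}\sum_{z\notin\HH}\nb^{ij}(z)\,\mathbf{1}\{i\notin B_z,\ t^{ij}_z\leq\delta\}\leq CR^de^{-\kappa R}m .
\]
The terms with $t^{ij}_z>\delta$ are bounded by Lemma \ref{lem:mix}. Those with $i\in B_z$ contribute at most $CR$, by Lemma \ref{lem:bridge}(b). Altogether, $\sum_{z\notin\HH}\rho(z)\leq Cr^{-\kappa}m$.

Apply Lemma \ref{lem:cut} to the number of visits outside $\HH$. This gives
\[
\sum_{z\notin\HH}\nb(z)\leq\nu\,(Cr^{-\kappa}m+Cm\eta)\leq Cr^{-\kappa}L .
\]
By \eqref{eq:param}, $r\geq\kappa\log(1/\varepsilon)$, and \eqref{eq:main} follows.
\end{proof}

\section{Verification of the strong disorder condition}
\label{sec:sd}

Propositions \ref{prop:low} and \ref{prop:lowdim} below complete the proof of Theorem \ref{thm:main}. In this section, paths lie in $\mathbb{Z}^d$ and start at the origin.

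\subsection{Low temperatures}

\begin{proposition}
\label{prop:low}
If the cost law has no atom at $c_-$, then strong disorder holds for all small enough $T$.
\end{proposition}

\begin{proof}
Choose $t>0$ with $\mathbb{E}e^{-t(c-c_-)}\leq1/(4ed)$. By Markov's inequality, a given self-avoiding path of length $k$ costs at most $(c_-+1/t)k$ with probability at most $(4d)^{-k}$. So all paths from $0$ to $x$ cost at least $(c_-+1/t)|x|$, except with probability $2^{1-|x|}$. The random walk likelihoods of the hitting paths to $x$ sum to at most one. On that event we therefore have
\[
Z^\infty(0,x)\leq e^{-\beta(c_-+1/t)|x|}/(1-q).
\]
On the other hand, a single shortest lattice path shows that
\[
\lambda(x)\leq\Big(\beta c_-+\frac{\beta}{2t}+\log\frac{2d}{\mathbb{P}(c\leq c_-+1/(2t))}\Big)|x| .
\]
For large $\beta$, these two estimates give strong disorder.
\end{proof}

\subsection{A renewal structure for the annealed weights}

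This subsection holds for every $d\geq2$ and every cost law. Its constants depend only on $d$, $q$ and $\wl$.

Fix a vector $p$ such that $p\cdot x\leq\lambda(x)$ on $\mathbb{R}^d$, with equality for some $x\neq0$. By \eqref{eq:norm}, $1/q\leq e^{|p|_\infty}\leq1/\wl$. The \emph{tilted weight} is $\At(\wp)=A(\wp)e^{p\cdot(\wp_{|\wp|}-\wp_0)}$. Again by \eqref{eq:norm},
\begin{equation}
\sum_{|\wp|\leq n}\At(\wp)\leq Cn^d\qquad(n\geq1).
\label{eq:poly}
\end{equation}
The \emph{height} of $x$ is $p\cdot x/|p|_\infty$. A step changes the height by at most one, and some unit step $\mathbf e$ raises it by exactly one. A time $0<k<|\wp|$ is a \emph{break} if no earlier node is higher than $\wp_k$ and every later node is strictly higher.

\begin{lemma}
\label{lem:gap}
The paths of length $n$ without a break have total tilted weight at most $Ce^{-\kappa n}$.
\end{lemma}

\begin{proof}
We may take $n$ large. The paths of final height at most $\kappa_1n$ weigh at most $q^n\wl^{-\kappa_1n}=q^{n/2}$, so we consider only the others.

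\emph{There is little backtracking.} Let $K\geq50$ be an integer and $I=\lfloor\kappa_1n/K\rfloor$. For $0\leq i\leq I$, let $t_i^+$ be the last time at height at most $iK$. Put $t_0^-=0$, and let $t_{i+1}^-$ be the first time after $t_i^+$ at height above $(i+1)K-1$. The heights at the times $t_i^-\leq t_i^+$ lie in $(iK-1,iK]$.

These times cut the path into \emph{links} $[t_i^-,t_i^+]$, \emph{crossings} $[t_i^+,t_{i+1}^-]$ and a \emph{tail} $[t_I^+,n]$. The crossings and the tail share no edge, because the upper ends of their edges lie in disjoint ranges of height. So their weights are independent. On the links we bound the weight of each step by $q/(2d)$, and the tilt of each link by $C$.

All possible crossings have tilted weight at most $CK^d$. Indeed, \eqref{eq:poly} covers the lengths up to $CK$, and each larger length $k$ contributes at most $q^k\wl^{-K-1}$. All possible tails weigh at most $Cn^d$. Hence the paths whose links have total length at least $\kappa_1n/10$ weigh at most
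\[
Cn^d\,(CK^d)^{I+1}\,q^{\kappa_1n/20}.
\]
Fix $K$ so large that this is exponentially small in $n$, and discard these paths.

\emph{Many levels are crossed quickly.} Fix an integer $K'\geq10(K+1)/\kappa_1$. From the integers $j\in[0,IK]$, remove those within distance $t_i^+-t_i^-+2$ of some $iK$. Remove also $[iK,(i+1)K]$ whenever crossing $i$ has length at least $K'$. At least $\kappa_1n/2$ levels remain.

For a remaining level $j$, let $\sigma_j$ be the first time at height at least $j$, and $\sigma'_j$ the last time at height below $j+1$. Both times belong to the same crossing, so the portion $[\sigma_j,\sigma_j'+1]$ has at most $K'$ steps. Some residue class modulo $10K'$ contains at least $\kappa_1n/(20K')$ remaining levels. It suffices to treat the paths for which this class is a given one.

\emph{Creating breaks.} Let $J$ be any subset of the remaining levels in the class. For each $j\in J$, insert $K'+1$ steps $\mathbf e$ before the portion $[\sigma_j,\sigma'_j+1]$, and $K'+1$ steps $-\mathbf e$ after it. The endpoint is unchanged, and the tilted weight is multiplied by at least $\wl^{(3K'+2)|J|}$. Each insertion creates a break at its start, at a height in $[j,j+1)$.

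The old and new portions stay within height $3K'$ of $j$. A break of the new path farther than $3K'$ from $J$ would thus be a break of the old path, which has none. So the new path determines $J$. It then determines the old path once the lengths of the lifted portions are given, which leaves at most $(K')^{|J|}$ possibilities. The new path has length at most $2n$. Summing over $J$ and using \eqref{eq:poly}, we obtain
\[
\big(1+\wl^{3K'+2}/K'\big)^{\kappa_1n/(20K')}\sum_\wp\At(\wp)\leq Cn^d ,
\]
where the sum runs over the paths under consideration. This proves the lemma.
\end{proof}

Let $\II$ be the set of paths of positive length without a break, in which every node after the first is higher than the first and no higher than the last. Cutting a path at its breaks gives an initial part, a sequence of \emph{blocks} in $\II$, and a final part. None of them has a break. They share no edge, so $\At$ factorizes over them. Moreover, distinct sequences of blocks concatenate to distinct paths.

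\begin{lemma}
\label{lem:renewal}
The tilted weight is a probability distribution on $\II$. Under it, the length has an exponential tail, the single step $\mathbf e$ has probability at least $\wl$, and the mean displacement $\mathbf v$ satisfies $\kappa\leq|\mathbf v|\leq C$.
\end{lemma}

\begin{proof}
If the mass of $\II$ exceeded one, concatenations from a finite subfamily would contradict \eqref{eq:poly}. If it were below one, Lemma \ref{lem:gap} would give $\sum_\wp\At(\wp)e^{t|\wp|}<\infty$ for some $t>0$. Then $\lambda(x)\geq p\cdot x+t|x|$ for all $x$, contrary to the choice of $p$. The tail bound is Lemma \ref{lem:gap}. Finally $\At(\mathbf e)\geq\wl$, and every block gains height, so $\mathbf v$ has height at least $\wl$.
\end{proof}

\subsection{Dimensions two and three}

\begin{proposition}
\label{prop:lowdim}
If $d\in\{2,3\}$ and the cost law is not a point mass, then strong disorder holds for every $T>0$.
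\end{proposition}

\begin{proof}
Let $S_n=\sum_{|\wp|=n}w^\infty(\wp)e^{p\cdot\wp_n}$. We prove that, uniformly in $p$,
\begin{equation}
\mathbb{P}(S_n>e^{-\kappa n})\leq Ce^{-\kappa n}.
\label{eq:Sn}
\end{equation}
This suffices: given $x$, choose $p$ with $p\cdot x=\lambda(x)$, and note that $Z^\infty(0,x)e^{\lambda(x)}\leq\sum_{n\geq|x|}S_n$.

Let $\ell$ be a large integer, fixed later. Call a quantity \emph{negligible} if it decays exponentially in $n$, uniformly in $p$, at a rate that may depend on $\ell$. The constants in the rest of the proof do not depend on $\ell$.

Write $y_\parallel$ and $y_\perp$ for the components of $y$ along $\mathbf v$ and orthogonal to it. Tile space by \emph{cells} of side $\ell$ along $\mathbf v$ and side $\sqrt\ell$ in the orthogonal directions. For a large constant $C_3$, put
\[
f(y)=\frac1{y_\parallel}\,\mathbf{1}\big\{1\leq y_\parallel\leq\ell,\ |y_\perp|\leq C_3\sqrt{y_\parallel}\big\}.
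\]
Because $d\leq3$, a cell contains at most $C\ell^2$ nodes, and
\begin{equation}
\sum_yf(y)\leq C\ell,\qquad\sum_yf(y)^2\leq C\log\ell .
\label{eq:kernel}
\end{equation}

\emph{Most paths are diffusive.} Let $E(\wp)$ be the set of nodes $y$ such that $\wp$ uses the edge $\{y,y+\mathbf e\}$. Call a path of length $n$ \emph{diffusive} if it visits at most $C_4n/\ell$ cells and
\begin{equation}
\sum_{y,y'\in E(\wp)}f(y'-y)\geq\kappa_3n\log\ell .
\label{eq:diff}
\end{equation}
We claim that, for suitable $C_4$ and $\kappa_3$, the other paths have negligible tilted weight.

By Lemma \ref{lem:gap}, we may assume that the initial and final parts have total length at most $n/\ell$. Their total weight is bounded. So it suffices to consider an infinite i.i.d.\ sequence of blocks, with starting points $y_0,y_1,\dots$. Up to negligible probability, the middle of our path contains the first $\kappa n$ blocks, and it is always contained in the first $n$.

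Consider a group of $\ell$ consecutive blocks starting at $y$. Let $M\sqrt\ell$ be the largest distance from its nodes to the segment $[y,y+\ell\mathbf v]$. Doob's inequality and the exponential tail bound the mean of $M^3$ by $C$. The number of cells visited by the group is at most the minimum of $C(1+M)^3$ and its number of nodes. For disjoint groups these minima are i.i.d., with mean at most $C$ and an exponential tail. Chernoff's bound gives the condition on cells.

For \eqref{eq:diff}, let $Y_i$ be the sum of $f(y_{i+j}-y_i)$ over those $1\leq j\leq\ell$ for which blocks $i$ and $i+j$ both equal $\mathbf e$. For $C\leq j\leq\kappa\ell$, Chebyshev's inequality shows that the $j$-th term is at least $\kappa/j$ with probability at least $\wl^2/2$, provided $C_3$ is large. So $Y_i$ has mean at least $\kappa\log\ell$. The $Y_i$ are stationary, bounded and $\ell$-dependent. Hoeffding's inequality on each residue class modulo $\ell+1$ gives \eqref{eq:diff}, and the claim follows.

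\emph{A statistic that is small in a typical environment.} Let $\xi_y=\mathbb{E}c-c_{y,y+\mathbf e}$. For a set of nodes $U$, put
\[
X_U=\sum_{y,y'\in U}f(y'-y)\,\xi_y\xi_{y'} .
\]
Call $U$ \emph{admissible} if it contains the origin and is a connected union of at most $C_4n/\ell$ cells, contact at a corner being allowed. There are at most $e^{Cn/\ell}$ such sets, and each has at most $Cn\ell$ nodes. By \eqref{eq:kernel}, the matrix $F$ of the quadratic form $X_U$ satisfies $\|F\|_{\mathrm{HS}}^2\leq Cn\ell\log\ell$ and $\|F\|_{\mathrm{op}}\leq C\ell$. Its diagonal vanishes.

For independent, centered and bounded variables, the Hanson--Wright inequality (Rudelson \& Vershynin, 2013) states that
\[
\mathbb{P}(X_U>t)\leq2\exp\big(-\kappa\min\{t^2/\|F\|_{\mathrm{HS}}^2,\ t/\|F\|_{\mathrm{op}}\}\big).
\]
Let $\kappa_4=\mathbb{E}c-\mathbb{E}[ce^{-\beta c}]/\mathbb{E}e^{-\beta c}$, which is positive because the law is not a point mass. For $t=\frac12\kappa_4^2\kappa_3n\log\ell$, the bound is at most $2e^{-\kappa(n/\ell)\log\ell}$. Fix $\ell$ so large that this beats the number of admissible sets. Then the event $\mathcal{A}$ that $X_U\leq t$ for all admissible $U$ fails with negligible probability.

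\emph{The statistic is large after weighting by a path.} Let $\wp$ be diffusive, and let $U$ be the union of the cells that it visits, which is admissible. Let $\mathbb{P}_\wp$ have density $w^\infty(\wp)/A(\wp)$ with respect to $\mathbb{P}$. Under $\mathbb{P}_\wp$ the costs remain independent. Every $\xi_y$ has nonnegative mean, and this mean is at least $\kappa_4$ for $y\in E(\wp)$. By \eqref{eq:diff}, the mean of $X_U$ is at least $2t$.

Now $X_U$ depends on at most $Cn\ell$ variables, and each of them changes it by at most $C\ell$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb{P}_\wp(\mathcal{A})\leq e^{-\kappa t^2/(n\ell^3)}$, which is negligible. By \eqref{eq:poly} and the claim,
\[
\mathbb{E}[S_n\mathbf{1}_{\mathcal{A}}]=\sum_{|\wp|=n}\At(\wp)\,\mathbb{P}_\wp(\mathcal{A})
\]
is negligible. Markov's inequality proves \eqref{eq:Sn}.
\end{proof}

\section{Lattices on which the traffic can spread}
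\label{sec:spread}

Take $\mathbf e=\mathbf e_1$ and $p=\lambda(\mathbf e_1)\mathbf e_1$. This choice is allowed because $\lambda$ is invariant under coordinate reflections. The height is now the first coordinate, and $\mathbf v$ is parallel to $\mathbf e_1$. Put $\zeta=c_+-c_-$. For $\zeta\leq1$ we may use $\wl=e^{-\beta(c_-+1)}/(4d)$, so the constants of Lemmas \ref{lem:gap} and \ref{lem:renewal} do not depend on $\zeta$.

\begin{lemma}
\label{lem:second}
Let $M_k$ be the sum of $w^\infty(\wp)e^{p_1k}$ over the concatenations of blocks that start at the origin and end at height $k$. Under the assumptions of Theorem \ref{thm:spread}, $\mathbb{E}M_k^2\leq2$ for all $k$.
\end{lemma}

\begin{proof}
Let $\mathcal{O}$ count the steps of $\wp$ along edges that $\wp'$ also uses. Edge by edge, we find $\mathbb{E}[w^\infty(\wp)w^\infty(\wp')]\leq A(\wp)A(\wp')e^{\beta\zeta\mathcal{O}}$. So $\mathbb{E}M_k^2$ is at most the mean of $e^{\beta\zeta\mathcal{O}}$ for two independent infinite sequences of blocks. This settles the case $\zeta=0$. Assume now that $d\geq4$.

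Cut both sequences at the heights where each has the end of a block. This gives i.i.d.\ layers, and different layers share no edge. Let $\Lambda_i$ be the total length of the two paths in layer $i$. Let $\Delta_i\in\mathbb{Z}^{d-1}$ be their difference at the start of that layer. Then $\Lambda_i$ is independent of $\Delta_i$, and $\mathcal{O}\leq\sum_i\Lambda_i\mathbf{1}\{|\Delta_i|\leq\Lambda_i\}$.

The variable $\Lambda_0$ has an exponential tail, uniformly in $\zeta$. To see this, repeatedly extend the lower path until it reaches or passes the height of the other. Each overshoot has an exponential tail, by a union bound over the height at which the last block starts. An overshoot $g$ is cancelled in the next round with probability at least $\wl^g$, by $g$ blocks equal to $\mathbf e_1$. So the number of rounds, the height of the layer and its length all have exponential tails.

The random walk $\Delta_i$ takes each step $\pm\mathbf e_j$, $j\geq2$, with probability at least $\wl^3$: use the blocks $(\mathbf e_1,\pm\mathbf e_j)$ and $(\mathbf e_1)$. Its step law thus dominates a fixed multiple of that of the simple random walk. Hence $\Delta_i$ takes any given value with probability at most $C(1+i)^{-(d-1)/2}$, which is summable.

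Put $V_i=(e^{\beta\zeta\Lambda_i}-1)\mathbf{1}\{|\Delta_i|\leq\Lambda_i\}$. Whatever the initial difference,
\[
\sum_i\EE V_i\leq C\,\EE\big[(e^{\beta\zeta\Lambda_0}-1)(2\Lambda_0+1)^{d-1}\big]\leq\tfrac12
\]
when $\zeta$ is small. Expanding the product and using the Markov property gives $\EE\prod_i(1+V_i)\leq\sum_{k\geq0}2^{-k}=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
Translate the box so that the origin is a central node. Fix a large constant $C_5$, and take $n=\lfloor\kappa N\rfloor$ with $\kappa$ so small that no path of length $C_5n$ from $[-3n,3n]^d$ reaches the boundary. Let $a$ and $b$ be the indicators of the sections $x_1=0$ and $x_1=3n$ of this cube. After normalization they define a Gibbs routing with $L\geq3n$, whose traffic is proportional to
\[
\widehat\rho(x)=e^{3np_1}\,(Z^\top a)(x)\,(Zb)(x).
\]
By Lemmas \ref{lem:gap} and \ref{lem:renewal}, the paths from a given node to a given height have total tilted weight at most $C$. The paths longer than $C_5n$ contribute at most one to $\sum_x\widehat\rho(x)$. Hence $\mathbb{E}\sum_x\widehat\rho(x)\leq Cn^d$.

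Let $x\in[n,2n]\times[-2n,2n]^{d-1}$. Let $M^+(x)$ be the sum of $w^\infty(\wp)e^{p_1(3n-x_1)}$ over the concatenations of blocks from $x$ to the support of $b$ that have length at most $C_5n$. The renewal theorem and the law of large numbers give $\mathbb{E}M^+(x)\geq\kappa$. Lemma \ref{lem:second} gives $\mathbb{E}M^+(x)^2\leq2$.

Define $M^-(x)$ in the same way, by reflection, with paths towards the support of $a$. The two variables use disjoint sets of edges, and $\widehat\rho(x)\geq M^-(x)M^+(x)$. By the Paley--Zygmund inequality, $\widehat\rho(x)\geq\kappa$ with probability at least $\kappa$.

So, with probability at least $\kappa$, there are at least $\kappa n^d$ nodes with $\widehat\rho\geq\kappa$. By Markov's inequality we may also require $\sum_x\widehat\rho(x)\leq Cn^d$, at the price of halving this probability. A set that contains at most half of these nodes then misses a fraction $\kappa$ of the traffic.
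\end{proof}

\section{Conclusion}
\label{sec:concl}

On lattices of dimension two and three with non-constant i.i.d.\ costs, bounded away from zero and infinity, a fixed temperature does not prevent long-range transport from gathering on a vanishing fraction of the nodes. The conclusion is uniform over the margins and stable under small losses of free energy. Capacity constraints that keep all loads comparable to the average therefore have a price proportional to the total traffic. From dimension four on, weak disorder allows the traffic to remain spread out for suitable margins.

The rate obtained here is logarithmic, and we do not expect it to be sharp. The constants deteriorate when the disorder is weak or the temperature is high, so the effect may then be visible only on very large lattices. Three questions remain open: the true rate, the growth of $T$ with $N$ that restores spreading, and the case of a prescribed origin--destination matrix, to which Lemma \ref{lem:mix} does not apply.

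\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\small}
\item Ahlberg, D., Hanson, J., \& Hoffman, C. (2022). The number of geodesics in planar first-passage percolation grows sublinearly. arXiv:2208.11576.
\item Bates, E., \& Chatterjee, S. (2020). Localization in Gaussian disordered systems at low temperature. \emph{Annals of Probability, 48}.
\item Benjamini, I., Duminil-Copin, H., Kozma, G., \& Yadin, A. (2015). Disorder, entropy and harmonic functions. \emph{Annals of Probability, 43}.
\item Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. \emph{Communications in Mathematical Physics, 123}.
\item Brito, G., Damron, M., \& Hanson, J. (2020). Absence of backward infinite paths for first-passage percolation in arbitrary dimension. arXiv:2003.03367.
\item Carmona, P., \& Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. \emph{Probability Theory and Related Fields, 124}.
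\item Chayes, J. T., \& Chayes, L. (1986). Ornstein--Zernike behavior for self-avoiding walks at all noncritical temperatures. \emph{Communications in Mathematical Physics, 105}.
\item Comets, F., Shiga, T., \& Yoshida, N. (2003). Directed polymers in a random environment: path localization and strong disorder. \emph{Bernoulli, 9}.
\item Courtain, S., Guex, G., Kivim\"aki, I., \& Saerens, M. (2023). Relative entropy-regularized optimal transport on a graph: a new algorithm and an experimental comparison. \emph{International Journal of Machine Learning and Cybernetics, 14}.
\item Dembin, B., Elboim, D., \& Peled, R. (2023). On the influence of edges in first-passage percolation on $\mathbb{Z}^d$. arXiv:2307.01162.
\item Flury, M. (2008). Coincidence of Lyapunov exponents for random walks in weak random potentials. \emph{Annals of Probability, 36}.
\item Guex, G., Kivim\"aki, I., \& Saerens, M. (2019). Randomized optimal transport on a graph: framework and new distance measures. \emph{Network Science, 7}. arXiv:1806.03232.
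\item Hammersley, J. M., \& Welsh, D. J. A. (1965). First-passage percolation, subadditive processes, stochastic networks, and generalized renewal theory. In \emph{Bernoulli, Bayes, Laplace Anniversary Volume}. Springer.
\item Ioffe, D., \& Velenik, Y. (2008). Ballistic phase of self-interacting random walks. In \emph{Analysis and Stochastics of Growth Processes and Interface Models}. Oxford University Press.
\item Ioffe, D., \& Velenik, Y. (2012). Crossing random walks and stretched polymers at weak disorder. \emph{Annals of Probability, 40}.
\item Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. \emph{Communications in Mathematical Physics, 294}.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.
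\item OpenAI (2026). No bigeodesics in planar first-passage percolation. Preprint, github.com/openai/math.
\item Rudelson, M., \& Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability, 18}.
\item Saerens, M., Achbany, Y., Fouss, F., \& Yen, L. (2009). Randomized shortest-path problems: two related models. \emph{Neural Computation, 21}.
\item Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly, 74}.
\item Zygouras, N. (2013). Strong disorder in semidirected random polymers. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 49}. arXiv:1009.2693.
\end{list}

\end{document}
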